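# A Sharp $N^{3/4}$ Law for Vehicular Platoons with Identical Linear Mesoscopic Controllers and a Non-Ideal Acceleration Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the mean spacing of the vehicles ahead can reduce disturbance amplification in a constant-spacing platoon with $N$ double-integrator followers, when the predecessor's acceleration is not relayed exactly. We consider stabilizing linear laws with meromorphic transfer functions, the same for all vehicles and all $N$. They use the vehicle's own spacing, the mean spacing, and the relayed acceleration, which is not integrated. For every such law, the $\mathcal L_2$ gain from the leader's acceleration to the spacing errors is at least of order $N^{3/4}$, and the amplification of speed oscillations is at least of order $N^{1/4}$. A static law attains both orders. If each vehicle may tune a filter to its position in the platoon, both gains can be bounded. We also prove that, under any delay or lag in the relay, the variance-based laws of Mirabilio et al. amplify some initial perturbation exponentially in $N$.

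## I. Introduction

String Stability requires that perturbations of a platoon remain small however many vehicles it contains [2]. It is difficult to obtain with a constant spacing policy. Identical linear laws that use only the distance to the predecessor amplify disturbances exponentially [3]. Related obstructions hold for a limited communication range [4], for imperfect communication with the predecessor [5], and for nonlinear local controllers [6]. The usual remedy is to broadcast the state of the leader (see [3], [7]).

Mirabilio, Iovine, De Santis, Di Benedetto and Pola [1] proposed to use macroscopic information instead, namely the mean and variance of the errors of the vehicles ahead. They proved Asymptotic String Stability for two such mesoscopic laws. The approach was later extended to disturbances [8] and to sampled measurements [9]. However, the laws in [1] also add the exact, instantaneous acceleration of the predecessor to each input. This ideal relay alone decouples the car-following pairs. Delays are left in [1] as future work, and it remains to be seen what macroscopic information achieves once the relay is not ideal.

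The limitations in [3]–[6] do not answer this question, because a mean over all predecessors has unbounded range. Results for leader broadcast with a fixed weight do not answer it either, because the mean spacing gives vehicle $i$ its distance from the leader with the vanishing weight $1/(i+1)$.

This paper gives the answer for identical linear laws that do not depend on $N$, under Assumption 1 below. The smallest possible growth of the gain from the leader's acceleration to the spacing errors is $N^{3/4}$, and that of the speed amplification is $N^{1/4}$ (Theorems 1 and 2). The mean spacing thus reduces exponential growth to sublinear growth, but it cannot remove the growth. To our knowledge, both the lower bounds and their attainability are new.

The exponents come from a resonance. Feedback of the mean spacing gives vehicle $i$ a natural frequency of order $i^{-1/2}$. A slow oscillation of the leader is therefore resonant with some vehicle $q$, and about $q^{3/4}$ of its neighbours respond in phase. We prove that every design in the class that avoids this mechanism does worse. In particular, exponential growth can be avoided only if the static gain on the vehicle's *own* spacing is zero, a case excluded by assumption in [5].

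Two further results delimit this law. First, a filter whose time constant depends on the vehicle index makes both gains bounded (Theorem 3). Rescaling one controller along the string is an idea used by Pates [10] for predecessor following, with time constants that grow geometrically. With the mean spacing, time constants of order $\sqrt i$ suffice, and the spacing errors are bounded as well. Second, the laws in [1] are discontinuous and cannot be linearized, so we treat them separately. Their String Stability is lost, at an exponential rate, under any delay, lag or gain error in the relay (Theorem 4).

Section II describes the model and Section III the class of controllers. Section IV proves the lower bounds. Section V studies specific control laws, and Section VI concludes.

**Notation.** The imaginary unit is $\mathrm j$, the open right half-plane is $\mathbb C_+$, and $\hat f$ is the Laplace transform of $f$. For a transfer function, $\|H\|_\infty=\sup_{\mathbb C_+}|H|\in[0,\infty]$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the control law, but not on $N$, on the vehicle index or on the frequency.

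## II. Modeling and String Stability definitions

### A. Platoon modeling

We use the model of [1], without saturations. Vehicles $i=0,\dots,N$ satisfy

$$\dot p_i=v_i,\qquad \dot v_i=u_i, \tag{1}$$

and the leader's acceleration $u_0$ is an external input. For a desired distance $\Delta\bar p>0$, the spacing error and the state of the $i$-th pair are

$$e_i=p_i-p_{i-1}+\Delta\bar p,\qquad \chi_i=[\,e_i\ \ \dot e_i\,]^T. \tag{2}$$

As in [1], we set $e_0\equiv0$.

### B. String Stability and amplification

**Definition 1** (String Stability [1], [2]). The platoon with $u_0=0$ is String Stable if for each $\varepsilon>0$ there is $\delta>0$, independent of $N$, with the following property. If every $\chi_i$ and every controller state starts within $\delta$ of zero, then all of them remain within $\varepsilon$ of zero.

**Definition 2** (Amplification). For a linear closed loop starting at equilibrium, the spacing gain and the speed amplification are

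$$G_N=\max_{1\le i\le N}\|\hat e_i/\hat u_0\|_\infty,\qquad V_N=\max_{1\le i\le N}\|\hat u_i/\hat u_0\|_\infty .$$

Both are $\mathcal L_2$ gains. The ratio $\hat u_i/\hat u_0$ is also the transfer function between the speed deviations of vehicles $0$ and $i$.

## III. Control tools

### A. Macroscopic information

The mean spacing error up to vehicle $i$, normalized as in [1], is

$$\mu_i=\frac1{i+1}\sum_{l=0}^i e_l=\frac{z_i}{i+1},\qquad z_i=p_i-p_0+i\,\Delta\bar p. \tag{3}$$

We consider the laws

$$\hat u_i=F(s)\hat u_{i-1}-K(s)\hat e_i-M(s)\hat\mu_i,\qquad i\ge1. \tag{4}$$

Feedback of the relative speed and of its mean is included in $K$ and $M$. Define

$$D=s^2+K,\qquad D_n=D+M/n .$$

**Assumption 1.** The functions $F,K,M$ do not depend on $i$ or $N$. They are meromorphic on a neighbourhood of $\overline{\mathbb C}_+$ and real on the real axis. Moreover:

1. $F\not\equiv1$, and $F$ has no pole at the origin;
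2. $D\not\equiv0$, and $D_n$ has no zeros in $\overline{\mathbb C}_+$ for any $n\ge2$.

Controllers of any finite order, integral action in $K$ or $M$, and delays are allowed. The first condition excludes the ideal relay, and also the recovery of an absolute speed by integrating $u_{i-1}$. The second is a stability requirement, since $1/D_{i+1}$ is the transfer function from a force on vehicle $i$ to $e_i$.

The class (4) also describes smooth nonlinear laws near equilibrium. For smooth $\phi$, the linearization of $\frac1{i+1}\sum_{l\le i}\phi(\chi_l)$ involves only $\mu_i$ and $\dot\mu_i$, and variances drop out. An $\mathcal L_2$ bound valid for all small inputs passes to the linearization, by scaling the input on a finite horizon. Hence our lower bounds apply to smooth laws built from such averages, whenever the linearization satisfies Assumption 1.

### B. Closed loop recursion

Since $\hat u_i=s^2\hat z_i+\hat u_0$, equation (4) gives

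$$D_{i+1}\hat z_i=(Fs^2+K)\hat z_{i-1}-(1-F)\hat u_0. \tag{5}$$

Define

$$T=\frac{Fs^2+K}{D}=1-\frac{(1-F)s^2}{D},\qquad \nu=\frac MD,\qquad y_n=-\frac{s^2\hat z_{n-1}}{\hat u_0}. \tag{6}$$

Then

$$\Big(1+\frac\nu n\Big)y_n=Ty_{n-1}+1-T\quad(n\ge2),\qquad y_1=0, \tag{7}$$

and

$$\hat u_i/\hat u_0=1-y_{i+1},\qquad \hat e_i/\hat u_0=-(y_{i+1}-y_i)/s^2. \tag{8}$$

Consequently, for $2\le n\le N+1$ and at every regular point $s\in\overline{\mathbb C}_+\setminus\{0\}$,

$$V_N\ge|y_n|-1,\qquad G_N\ge\frac{|y_n-y_{n-1}|}{|s|^2},\qquad G_N\ge\frac{|y_n|}{N|s|^2}. \tag{9}$$

With $\Pi_n=\prod_{l=2}^n(1+\nu/l)$ and $\Pi_1=1$, the solution of (7) is

$$y_n=\frac{(1-T)\,T^{n-1}}{\Pi_n}\sum_{l=1}^{n-1}\Pi_l\,T^{-l}. \tag{10}$$

The first lemma lists the possible low-frequency behaviours when $T$ does not amplify.

**Lemma 1.** *Let Assumption 1 hold and let $\|T\|_\infty\le1$. Then $K(0)=0$ and, as $s\to0$,*

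$$1-T=\theta s^{\ell}(1+O(s)),\qquad \nu=\kappa s^{-m}(1+O(s)), \tag{11}$$

*where $\theta,\kappa>0$ and $(\ell,m)$ is one of $(1,1)$, $(0,2)$, $(1,2)$. In the first two cases, $F(0)\ne1$ and $M(0)$ is finite.*

*Proof.* See Appendix A. ∎

The second lemma is a discrete form of the classical passage through resonance (see [11]), with the vehicle index in the role of time.

**Lemma 2.** *Fix $\gamma,C_0>0$. For an even integer $q$, let $\epsilon=\gamma q^{-1/2}$ and $\alpha_n=1-q/n$. Suppose that*

$$y_n=\exp(-\mathrm j\epsilon\alpha_n+\eta_n)\,y_{n-1}+\mathrm j\epsilon+\eta_n',\qquad q/2<n\le2q, \tag{12}$$

*with $|\eta_n|,|\eta'_n|\le C_0/q$. If $q$ is large, then for $n=q/2$ or for $n=3q/2$,*

$$|y_n|\ge c\,q^{1/4}\quad\text{and}\quad|y_{n+1}-y_n|\ge c\,q^{-1/4},$$

*where $c>0$ depends only on $\gamma$ and $C_0$.*

*Proof.* See Appendix B. ∎

## IV. Mesoscopic lower bounds

**Theorem 1.** *Consider the platoon (1) with a law (4) satisfying Assumption 1. There is $c>0$ such that, for all large $N$,*

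$$G_N\ge c\,N^{3/4},\qquad V_N\ge c\,N^{1/4}. \tag{13}$$

*Moreover, suppose that $K$ does not vanish at the origin, or that $F(0)=1$, or that $M$ has a pole at the origin. Then $G_N,V_N\ge\exp(cN)$ for all large $N$.*

*Proof.* Either $\|T\|_\infty>1$, or one of the three alternatives of Lemma 1 holds. We treat the four cases in turn.

**Case 1: $\|T\|_\infty>1$.** We must show that the macroscopic term cannot cancel the growing solution of (7). Choose an open disc $U\subset\mathbb C_+$ on which $T,\nu,D$ are finite, $D\neq0$ and $|T|>1$. Put $x=1/T$. On $U$ we have $0<|\Pi_n|\le n^{|\nu|}$, so the series $Z=\sum_{l\ge1}\Pi_lx^l$ converges. The binomial series gives

$$1+(1+\nu)Z=(1-x)^{-\nu-1}. \tag{14}$$

At a point where $\nu=-1$, we have $\Pi_l=1/l$ and $Z=-\log(1-x)\ne0$.

Suppose that $Z$ vanishes on all of $U$. Then $\nu\ne-1$ on $U$. By (14) and continuity, $(1+\nu)\log(1-x)=2\pi\mathrm jp$ for a fixed integer $p$, so that

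$$1-x=\exp\big(2\pi\mathrm jp/(1+\nu)\big).$$

By analytic continuation, this identity holds on $\mathbb C_+$ outside a discrete set. On the positive real axis, its left side is real and its right side has modulus one. Hence $x(x-2)$ vanishes there, and therefore identically. This contradicts $0<|x|<1$ on $U$.

We may thus fix $s\in U$ with $Z(s)\ne0$. By (10), $|y_n|\ge c\,|T|^nn^{-|\nu|}$ for large $n$. By (9), both $G_N$ and $V_N$ grow at least exponentially.

**Case 2: $(\ell,m)=(1,1)$.** Take $q=2\lfloor N/3\rfloor$ and $s=\mathrm j\omega$ with $\omega^2=\kappa/(\theta q)$. Let $\epsilon=\theta\omega=\sqrt{\kappa\theta/q}$. By (11), uniformly for $q/2<n\le2q$,

$$T=1-\mathrm j\epsilon+O(1/q),\qquad \nu/n=-\mathrm j\epsilon\,q/n+O(1/q).$$

Dividing (7) by $1+\nu/n$ therefore gives (12) with $\gamma=\sqrt{\kappa\theta}$. Since $3q/2+1\le N+1$, Lemma 2 and (9) yield

$$V_N\ge c\,q^{1/4},\qquad G_N\ge c\,q^{-1/4}/\omega^2\ge c\,q^{3/4}.$$

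**Case 3: $(\ell,m)=(0,2)$.** Take $q=\lfloor N/2\rfloor$ and $s=\mathrm j\omega$ with $\omega^2=\kappa/(\theta q)$. With $Q=-\nu/(1-T)$ and $\tau=T/(1-T)$, equation (7) becomes

$$(1-Q/n)\,y_n=1-\tau\,(y_n-y_{n-1}). \tag{15}$$

By (11), there is a constant $B\ge1$ such that $|Q-q|\le B\sqrt q$ and $|\tau|\le B$ for large $q$. Let $Y$ and $\Delta$ be the maxima of $|y_n|$ and $|y_n-y_{n-1}|$ over $q\le n\le2q$.

Summing (15) over $q<n\le q+\lfloor\sqrt q\rfloor$ gives

$$\lfloor\sqrt q\rfloor\le(B+1)Y+2BY .$$

Hence $V_N\ge c\sqrt N$.

Suppose next that $\Delta\le1/(2B)$. For $q\le n\le2q$, the right side of (15) then has modulus between $1/2$ and $3/2$. Evaluating (15) at $q$ and at $n'=q+\lceil13B\sqrt q\rceil\le2q$, we get

$$|y_q|\ge\frac{\sqrt q}{2B},\qquad|y_{n'}|\le\frac{\sqrt q}{4B}.$$

Since $n'-q\le14B\sqrt q$, it follows that $\Delta\ge1/(56B^2)$. This bound also holds when $\Delta>1/(2B)$. Hence $G_N\ge\Delta/\omega^2\ge cN$.

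**Case 4: $(\ell,m)=(1,2)$.** Take $q=\lfloor N/2\rfloor$ and $s=\mathrm j\omega$ with $\omega^2=\kappa/q$. By (11), $|1-T|$ is of exact order $q^{-1/2}$, and $|\nu+q|\le h$ for a positive integer $h=O(\sqrt q)$. Define

$$a_n=\prod_{l=1}^n\Big(1+\frac\nu l\Big),\qquad a_0=1,\qquad S(\xi)=\sum_{n=0}^{2q-1}a_n\xi^n .$$

For large $q$ we have $\nu\neq-1$, and (10) reads

$$y_{2q}=(1-T)\,T^{2q-1}\,\frac{S(1/T)-1}{a_{2q}}. \tag{16}$$

From $|l+\nu|\le|l-q|+h$ we obtain

$$|a_{2q}|\le\binom{q+h}{h}^2\Big/\binom{2q}{q}=4^{-q+o(q)}, \tag{17}$$

and $|a_n|\le|a_{2q}|$ for $n\ge2q$.

We claim that $S(1/T)\to0$. Let $\varrho=1/4-1/q$. On the disc $|\xi-3/4|\le\varrho$ we have $|\xi|\le1-1/q$ and $|1-\xi|\le1/2$. Since $\sum_{n\ge0}a_n\xi^n=(1-\xi)^{-\nu-1}$, on this disc

$$|S(\xi)|\le2^{-(q-h-1)}\exp(\pi h/2)+q\,|a_{2q}|\le2^{-q+o(q)}.$$

The point $1/T$ lies outside the disc, and $|1/T-3/4|\le\varrho\,(1+O(q^{-1/2}))$. Following Bernstein's classical argument, apply the maximum principle to $S(\xi)/(\xi-3/4)^{2q}$ outside the disc. This gives

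$$|S(1/T)|\le\big(1+O(q^{-1/2})\big)^{2q}\,2^{-q+o(q)}\to0,$$

as claimed. Also, $|T|^{2q-1}\ge\exp(-C\sqrt q)$. Equations (16) and (17) then give $|y_{2q}|\ge4^{q-o(q)}$. By (9), both gains grow at least exponentially.

Thus (13) holds in all four cases. By Lemma 1, each of the additional hypotheses excludes Cases 2 and 3, which proves the last statement. ∎

Theorem 1 rules out three natural design choices: static feedback of the vehicle's own spacing, a non-ideal relay with unit static gain, and integral action on the mean spacing. Each leads to exponential growth, whatever the rest of the law (4) is.

## V. Mesoscopic Control Laws

### A. An order-optimal identical law

Theorem 1 suggests feeding back position only through the mean. We add such a term to the classical speed-matching law of [12]:

$$u_i=-b\,\dot e_i-k\,\mu_i,\qquad b,k>0. \tag{18}$$

No acceleration is communicated.

**Theorem 2.** *For all $b,k>0$, the law (18) satisfies Assumption 1 and makes the platoon asymptotically stable for each $N$. Moreover, for all large $N$,*

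$$cN^{3/4}\le G_N\le CN^{3/4},\qquad cN^{1/4}\le V_N\le CN^{1/4}.$$

*Consequently, both exponents in Theorem 1 are optimal.*

*Proof.* See Appendix C. ∎

This performance does not rely on a cancellation special to the leader. Under (18), a force on follower $i$ enters $z_i$ through $1/D_{i+1}$ and is passed on through the factors $bs/D_n$. On the imaginary axis,

$$|bs/D_n|\le1,\qquad |D_n|\ge\min\Big\{\frac k{2n},\ b\sqrt{\frac k{2n}}\Big\}.$$

The gain from such a force to any spacing error is therefore $O(N)$. This order cannot be improved within the class unless $G_N$ is exponential. Indeed, Theorem 1 then forces $K(0)=0$ and $M(0)$ finite, so that $1/D_{N+1}(0)=(N+1)/M(0)$.

### B. A position-dependent law

The lower bounds depend on the laws being identical. A vehicle that knows its index can place a phase lead at its own resonance:

$$\hat u_i=-k\,\frac{1+3\tau_is}{3+\tau_is}\,\hat\mu_i,\qquad\tau_i=\sqrt{\frac{i+1}{k}},\qquad k>0. \tag{19}$$

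The gain of this filter is at most $3k$ for every $i$.

**Theorem 3.** *Under (19), the platoon is asymptotically stable for each $N$. If it starts at equilibrium, then for all $i\ge1$ and $1\le p\le\infty$,*

$$\|e_i\|_{\mathcal L_p}\le\frac6k\,\|u_0\|_{\mathcal L_p},\qquad\|u_i\|_{\mathcal L_p}\le5\,\|u_0\|_{\mathcal L_p}.$$

*In particular, $G_N\le6/k$ and $V_N\le5$ for all $N$.*

*Proof.* See Appendix D. ∎

### C. Variance-based laws

We finally consider the laws

$$u_i=Fu_{i-1}-k_1e_i-k_2\dot e_i+w_i,\qquad k_1,k_2>0, \tag{20}$$

where $F$ acts as a linear filter that is initially at rest. The macroscopic term $w_i$ may be nonlinear, discontinuous and dependent on $i$. We only require that, for a constant $L$ and all $t\ge0$,

$$\int_0^tw_i^2\,dt'\le\frac{L^2}{i}\sum_{l=0}^{i-1}\int_0^t|\chi_l|^2\,dt'. \tag{21}$$

Both laws in [1] have this form, with $F\equiv1$, $k_1=1+K_{\Delta p}K_{\Delta v}$ and $k_2=K_{\Delta p}+K_{\Delta v}$. There, $w_i$ is the output of a stable proper linear filter with zero initial state. Its inputs are signed multiples of the standard deviations of $e_0,\dots,e_{i-1}$ and of $\dot e_0,\dots,\dot e_{i-1}$. A standard deviation is at most the root mean square, so (21) holds for every choice of the macroscopic gains.

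**Theorem 4.** *Let $F\not\equiv1$ be bounded and holomorphic on $\mathbb C_+$, holomorphic at the origin, and real on the real axis. Consider (1) and (20), with $u_0=0$ and (21). Let $r=\lfloor N/2\rfloor$, $\chi_r(0)=[\,0\ \ \delta\,]^T$ with $\delta>0$, and $\chi_i(0)=0$ for $i\ne r$. Then there are $c>0$ and $N_0$, depending only on $F,k_1,k_2,L$, such that*

$$\max_{i\le N}\ \sup_{t\ge0}|\chi_i(t)|\ge\delta\exp(cN)\qquad\text{for all }N\ge N_0 .$$

*In particular, the platoon is not String Stable.*

*Proof.* See Appendix E. ∎

The theorem applies to $F=\exp(-\tau s)$ and $F=1/(1+\tau s)$ for every $\tau>0$, and to every constant $F\ne1$. Hence Theorems 2 and 3 of [1] cannot be extended to any of these relays by retuning the parameters.

## VI. Conclusion

With a non-ideal acceleration relay, the best identical linear laws in the class of Assumption 1 have spacing gain of order $N^{3/4}$ and speed amplification of order $N^{1/4}$. Attaining these orders requires the mean spacing to replace the static feedback of the vehicle's own spacing. The laws in [1] keep that feedback, and they amplify exponentially under any delay or lag in the relay. Knowledge of the vehicle index removes the growth of the response to the leader.

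Theorems 2 and 3 concern the response to the leader, and do not assert String Stability in the sense of Definition 1. Theorem 1 does not cover laws retuned with $N$, laws that use the individual spacings of several predecessors, or nonsmooth laws. In particular, we do not know whether an identical Lipschitz law using standard deviations can beat the exponent $3/4$.

## Appendix

### A. Proof of Lemma 1

The function $T$ is meromorphic at the origin and bounded on $\mathbb C_+$, so it is holomorphic at the origin. By (6), $T\not\equiv1$. Hence $1-T=\theta s^\ell(1+O(s))$ with $\ell\ge0$ and real $\theta\ne0$. Since $\operatorname{Re}(1-T)\ge0$ on $\mathbb C_+$, we have $\theta\cos(\ell\varphi)\ge0$ for $|\varphi|<\pi/2$. Thus $\theta>0$ and $\ell\le1$.

Let $m_F\ge0$ be the order of the zero of $1-F$ at the origin. By (6), $D=(1-F)s^2/(1-T)$ vanishes there to order $2-\ell+m_F\ge1$. Therefore $K(0)=0$. Since $D_2$ does not vanish at the origin, neither does $M$. If $m_M\ge0$ is the order of the pole of $M$ at the origin, then $\nu=\kappa s^{-m}(1+O(s))$ with real $\kappa\ne0$ and

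$$m=2-\ell+m_F+m_M\ge1. \tag{22}$$

Let $\zeta$ be any root of $\zeta^m=-\kappa$. By Rouché's theorem, for large $n$ the equation $n+\nu(s)=0$ has a root $s=n^{-1/m}(\zeta+o(1))$. This root is a zero of $D_n=D\,(1+\nu/n)$. If $\kappa<0$ or $m\ge3$, some $\zeta$ has positive real part, which contradicts Assumption 1. Hence $\kappa>0$ and $m\le2$.

Equation (22) now leaves only the three stated pairs, and forces $m_F=m_M=0$ for the first two. ∎

### B. Proof of Lemma 2

For $q/2\le n\le3q/2$, define $\Phi_n$ and $A_n$ by

$$\Phi_q=0,\quad\Phi_n-\Phi_{n-1}=\epsilon\alpha_n,\qquad A_q=1,\quad A_n=A_{n-1}\exp(-\eta_n).$$

Then $|A_n|$ and $\sum_n|A_n-A_{n-1}|$ are bounded independently of $q$, and $A_n=1+O(|n-q|/q)$. Set $Y_n=A_n\exp(\mathrm j\Phi_n)\,y_n$. By (12),

$$Y_{3q/2}-Y_{q/2}=\mathrm j\epsilon\,\Sigma+O(1),\qquad\Sigma=\sum_{q/2<n\le3q/2}A_n\exp(\mathrm j\Phi_n). \tag{23}$$

Fix $X>0$ and let $x_n=(n-q)q^{-3/4}$. Summing $\alpha_l=(l-q)/q+O((l-q)^2/q^2)$ shows that, for $|x_n|\le X$,

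$$\Phi_n=\tfrac12\gamma x_n^2+O_X(q^{-1/4}),\qquad A_n=1+O_X(q^{-1/4}).$$

The contribution of these indices to $q^{-3/4}\Sigma$ therefore converges to $\int_{-X}^X\exp(\mathrm j\gamma x^2/2)\,dx$.

For the other indices we use the Kusmin–Landau inequality [13]. It states that, if the increments of $\Phi_n$ on an interval of integers are monotone and lie in $[\vartheta,\pi]$ or in $[-\pi,-\vartheta]$, then the sum of $\exp(\mathrm j\Phi_n)$ over that interval has modulus at most $4/\vartheta$. For large $q$, it applies to every subinterval of the two remaining ranges, with $\vartheta=\frac23\gamma Xq^{-3/4}$. Summation by parts then bounds their contribution to $q^{-3/4}\Sigma$ by $C/X$, with $C$ independent of $X$.

Letting $q\to\infty$ and then $X\to\infty$, we obtain

$$q^{-3/4}|\Sigma|\to\Big|\int_{-\infty}^\infty\exp(\mathrm j\gamma x^2/2)\,dx\Big|=\sqrt{2\pi/\gamma}.$$

By (23), $|Y_{3q/2}-Y_{q/2}|\ge c\,q^{1/4}$. Since $|A_n|$ is bounded, $|y_n|\ge c\,q^{1/4}$ for $n=q/2$ or for $n=3q/2$.

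For either index, $1/3\le|\alpha_{n+1}|\le1$ when $q$ is large. Hence (12) gives

$$|y_{n+1}-y_n|\ge\tfrac14\epsilon\,|y_n|-2\epsilon\ge c\,q^{-1/4}.\qquad∎$$

### C. Proof of Theorem 2

Here $F=0$, $K=bs$ and $M=k$. Each $D_n=s^2+bs+k/n$ is Hurwitz, so Assumption 1 holds and the cascade (5) is asymptotically stable. The lower bounds follow from Theorem 1.

The transfer functions in (8) are rational, stable and proper. It therefore suffices to prove, for $s=\mathrm j\omega$ with $\omega>0$ and for $n\ge2$, that

$$|y_n|\le Cn^{1/4},\qquad|y_n-y_{n-1}|\le C\omega^2n^{3/4}. \tag{24}$$

Let $q=k/\omega^2$, which need not be an integer, and let $\epsilon=\omega/b$ and $\alpha_n=1-q/n$. Equation (7) becomes

$$(1+\mathrm j\epsilon\alpha_n)\,y_n=y_{n-1}+\mathrm j\epsilon,\qquad\text{that is,}\qquad y_n-y_{n-1}=\mathrm j\epsilon\,(1-\alpha_ny_n). \tag{25}$$

For $n\ne q$, put $\bar y_n=1/\alpha_n$. Then $(1+\mathrm j\epsilon\alpha_n)(y_n-\bar y_n)=y_{n-1}-\bar y_n$. Since $|1+\mathrm j\epsilon\alpha_n|\ge1$,

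$$|y_n|\le|y_{n-1}|+\epsilon,\qquad|y_n-\bar y_n|\le|y_{n-1}-\bar y_n|. \tag{26}$$

**Step 1: a bound uniform in $n$.** Let $W=q^{3/4}$ and $B=1+q^{1/4}$. Split the integers $n\ge2$ into the three consecutive blocks

$$n\le q-W,\qquad|n-q|<W,\qquad n\ge q+W .$$

On each outer block, $\bar y_n$ is monotone, has constant sign, and satisfies $|\bar y_n|\le B$. If such a block starts at $n_0$, the second inequality in (26) gives

$$|y_n-\bar y_n|\le|y_{n_0-1}|+|\bar y_{n_0}|+|\bar y_n-\bar y_{n_0}|.$$

Thus $|y_n|\le|y_{n_0-1}|+3B$ throughout the block.

The middle block is empty unless $q>1$, and then it has at most $3W$ elements. By the first inequality in (26), $|y_n|$ increases across it by at most $3W\epsilon=3\sqrt k\,q^{1/4}/b$. Since $y_1=0$, we conclude that

$$|y_n|\le C(1+q^{1/4})\qquad\text{for all }n. \tag{27}$$

**Step 2: $n\ge q/2$.** Here (27) gives $|y_n|\le Cn^{1/4}$. Moreover $|\alpha_n|\le1$, so by (25),

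$$\frac{|y_n-y_{n-1}|}{\omega^2}\le\frac{\sqrt q\,(1+|y_n|)}{b\sqrt k}\le Cn^{3/4}.$$

**Step 3: $2\le n<q/2$.** Define

$$h_n=\frac n{q-n},\qquad d_n=h_n-h_{n-1}=\frac{q}{(q-n)(q-n+1)}\le\frac4q,\qquad g_n=\frac{h_nd_n}\epsilon .$$

All three sequences are positive and increasing in this range. With $\tilde y_n=y_n+h_n$, equation (25) reads

$$(1-\mathrm j\epsilon/h_n)\,\tilde y_n=\tilde y_{n-1}+d_n,$$

or equivalently

$$(1-\mathrm j\epsilon/h_n)(\tilde y_n-\mathrm jg_n)=\tilde y_{n-1}-\mathrm jg_n .$$

Since $\tilde y_1+d_2=h_2\le2d_2$, the first form gives $|\tilde y_2|\le h_2^2/\epsilon\le2g_2$. For $n\ge3$, the second form gives

$$|\tilde y_n-\mathrm jg_n|\le|\tilde y_{n-1}-\mathrm jg_{n-1}|+g_n-g_{n-1}.$$

Summing, we get $|\tilde y_n-\mathrm jg_n|\le2g_2+g_n$, and hence $|\tilde y_n|\le4g_n$. By (25),

$$|y_n-y_{n-1}|=\frac{\epsilon|\tilde y_n|}{h_n}\le4d_n\le\frac{16}q=\frac{16\,\omega^2}k .$$

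Summing once more gives $|y_n|\le8$. This proves (24) in the remaining range. ∎

### D. Proof of Theorem 3

With $\zeta=\tau_is$, we have

$$s^2+\frac k{i+1}\,\frac{1+3\zeta}{3+\zeta}=\frac k{i+1}\,\frac{(1+\zeta)^3}{3+\zeta}.$$

The three closed loop poles of vehicle $i$ are thus at $-1/\tau_i$, and

$$\hat z_i=-\frac{i+1}k\,H(\tau_is)\,\hat u_0,\qquad H(\zeta)=\frac1{(1+\zeta)^2}+\frac2{(1+\zeta)^3}.$$

For $\tau>0$, each positive integer power of $1/(1+\tau s)$ has a nonnegative impulse response of integral one. Its $\mathcal L_p$ gain is therefore at most one. Since $e_1=z_1$, the gain from $u_0$ to $e_1$ is at most $6/k$.

A direct computation gives $H(\zeta)+\frac12\zeta H'(\zeta)=3/(1+\zeta)^4$. Hence, for $i\ge2$,

$$\frac{\hat e_i}{\hat u_0}=-\frac1k\int_i^{i+1}\frac{d}{d\xi}\Big[\xi\,H\big(s\sqrt{\xi/k}\big)\Big]d\xi=-\frac3k\int_i^{i+1}\frac{d\xi}{\big(1+s\sqrt{\xi/k}\big)^4},$$

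which has gain at most $3/k$. Finally,

$$\frac{\hat u_i}{\hat u_0}=\frac{1+3\zeta}{(1+\zeta)^3}=\frac3{(1+\zeta)^2}-\frac2{(1+\zeta)^3}$$

has gain at most $5$. ∎

### E. Proof of Theorem 4

Relations (20) and (21) are invariant under scaling of all signals, so we take $\delta=1$. Let $K=k_1+k_2s$ and $D=s^2+K$, and define $T$ by (6). The function $1-T$ is not identically zero and vanishes at the origin to order at least two. Its real part is therefore negative somewhere in $\mathbb C_+$. Thus we can fix $\sigma>0$ with

$$1<\Lambda:=\sup_{\operatorname{Re}s=\sigma}|T(s)|<\infty .$$

This is the obstruction used in [3], [5]. We must show that $w_i$ cannot suppress it.

**Step 1: a perturbed recursion.** We work in the Hilbert space of functions on the line $s=\sigma+\mathrm j\omega$, with

$$\|x\|^2=\frac1{2\pi}\int(1+|s|^2)\,|x(s)|^2\,d\omega .$$

Since $e_i(0)=0$, Parseval's identity gives

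$$\|\hat e_i\|^2=\int_0^\infty\exp(-2\sigma t)\,|\chi_i(t)|^2\,dt\le\frac1{2\sigma}\sup_t|\chi_i(t)|^2. \tag{28}$$

Integrating (21) against $2\sigma\exp(-2\sigma t)$, and using that $(1+|s|^2)/|D|^2$ is bounded on the line, we obtain

$$\|\hat w_i/D\|^2\le\frac Ci\sum_{l<i}\|\hat e_l\|^2. \tag{29}$$

The vehicles ahead of $r$ remain at equilibrium, and $w_i=0$ for $i\le r$. Therefore $\hat e_r=1/D$ and $\hat u_r=-K/D$. From $\ddot e_i=u_i-u_{i-1}$ and (20),

$$\hat e_{r+1}=g+\frac{\hat w_{r+1}}D,\qquad\hat e_i=T\hat e_{i-1}+\frac{\hat w_i-\hat w_{i-1}}D\quad(i\ge r+2),$$

where $g=(1-F)K/D^2$. All norms are finite, by induction on $i$. Put $x_l=\hat e_{r+1+l}$ and $\Sigma_l=1+\sum_{h=0}^l\|x_h\|^2$. By (29),

$$\|x_0-g\|^2\le\frac{C_1}r,\qquad\|x_{l+1}-Tx_l\|^2\le\frac{C_1}r\,\Sigma_l, \tag{30}$$

where $C_1$ is independent of $N$.

**Step 2: the growth rate is almost monotone.** For $x\ne0$, let $R(x)=\|Tx\|^2/\|x\|^2$. We claim that

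$$\|x'-Tx\|\le\epsilon\|x\|\ \text{ and }\ \|x'\|\ge\|x\|\quad\Longrightarrow\quad R(x')\ge R(x)-2\Lambda^2\epsilon^2. \tag{31}$$

This is a discrete version of the logarithmic convexity argument of [14]. It matters that the loss is quadratic in $\epsilon$.

To prove (31), normalize $\|x\|=1$ and let $P=|T|^2-R(x)$, a real multiplier with $|P|\le\Lambda^2$. Since $\langle Px,x\rangle=0$, we have $\langle PTx,Tx\rangle=\|Px\|^2$. Expanding $x'=Tx+(x'-Tx)$ gives

$$\big(R(x')-R(x)\big)\|x'\|^2=\langle Px',x'\rangle\ge\|Px\|^2-2\Lambda\epsilon\|Px\|-\Lambda^2\epsilon^2\ge-2\Lambda^2\epsilon^2 .$$

As $\|x'\|\ge1$, the claim follows.

**Step 3: induction along the platoon.** Fix $1<\lambda<\lambda_1<\lambda_2<\Lambda$. Since $g\ne0$ almost everywhere on the line, $\|T^lg\|^{1/l}\to\Lambda$. Hence $R(T^{l_0}g)>\lambda_2^2$ for some $l_0$.

By (30), $x_l\to T^lg$ for each $l\le l_0$ as $r\to\infty$, uniformly over all terms $w_i$ satisfying (21). There is thus a constant $B\ge\lambda^2/(\lambda^2-1)$ such that, for all large $r$,

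$$R(x_{l_0})\ge\lambda_2^2,\qquad\Sigma_{l_0}\le B\|x_{l_0}\|^2 .$$

Let $\epsilon^2=C_1B/r$, and take $r$ so large that $\epsilon\le\lambda_1-\lambda$.

Suppose that $R(x_l)\ge\lambda_1^2$ and $\Sigma_l\le B\|x_l\|^2$. Then (30) gives $\|x_{l+1}-Tx_l\|\le\epsilon\|x_l\|$, so that

$$\|x_{l+1}\|\ge\lambda\|x_l\|,\qquad\Sigma_{l+1}\le(B\lambda^{-2}+1)\|x_{l+1}\|^2\le B\|x_{l+1}\|^2 .$$

By (31), $R(x_{l+1})\ge R(x_l)-2\Lambda^2C_1B/r$. Starting from $l_0$, the induction therefore continues for $\lfloor\eta r\rfloor$ steps, where

$$\eta=\min\Big\{\frac12,\ \frac{\lambda_2^2-\lambda_1^2}{2\Lambda^2C_1B}\Big\}.$$

For large $N$, the index $i=r+1+l_0+\lfloor\eta r\rfloor$ is at most $N$, and

$$\|\hat e_i\|\ge\lambda^{\lfloor\eta r\rfloor}\|x_{l_0}\|\ge B^{-1/2}\lambda^{\lfloor\eta r\rfloor}.$$

The theorem follows from (28). ∎
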